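# Mismatched Crosstalk and Nonconvergent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose.** In the Oja model, crosstalk in the Hebbian term changes what a neuron learns, but the weights still converge. We ask whether they must converge when the normalizing term is also inspecific, and what they can do otherwise.

**Methods.** We give the two terms error matrices $E$ and $F$, hold these fixed, and vary only the input covariance $C$. We construct inputs with an attracting ellipsoid of equilibria, and compute the drift along it when the inputs are perturbed.

**Results.** Learning converges for all inputs if and only if $EF=FE$. Every noncommuting pair has, for an open set of inputs, a stable cycle alternating between segregated and unsegregated weights. For weak crosstalk, the least input bias that guarantees a stable equilibrium is asymptotic to $\frac12\|EF-FE\|$. If $EF-FE$ has large enough rank, then any prescribed flow on a closed manifold is reproduced, to any prescribed accuracy, on an attracting invariant manifold.

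**Conclusions.** A single linear neuron, driven only by pairwise correlations, can have oscillating or chaotic weights under arbitrarily weak crosstalk. Two messengers of different ranges on an unevenly spaced dendrite are enough.

## 1 Introduction

### 1.1 Background

Oja's neuron [1] has inputs $x\in\mathbb R^n$ with covariance $C$, weights $w$, and output $w^Tx$. Its learning rule combines a Hebbian term with a normalizing term, and finds the principal component of $C$. Rădulescu, Cox and Adams [2] let the Hebbian update leak between synapses according to an error matrix $E$. The averaged rule is then
$$\dot w=ECw-(w^TCw)\,w .$$
Convergence of such generalized Hebbian rules had also been studied by Botelho and Jamison [3].

Rădulescu and Adams [4] showed that this system has no cycles. They also found that, for unbiased and negatively correlated inputs, stability passes from segregated to unsegregated weights at a critical crosstalk level, through an ellipse of equilibria. Rădulescu [5] extended the analysis to higher dimensions. In all these cases the direction of $w$ follows a linear flow, which severely limits the dynamics. The same holds for Oja flows with nonsymmetric matrices [6].

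Richer effects of crosstalk are known for rules whose Hebbian term is nonlinear. Cox and Adams [7] observed oscillations numerically in a network performing independent component analysis, and Elliott [8] analyzed bifurcations in nonlinear models. It is argued in [4] that linear learning usually escapes such catastrophes because it depends only on pairwise correlations.

### 1.2 Commuting and noncommuting errors

Section 5.5 of the arXiv version of [4] points out that normalization could have its own error matrix $F$. It observes that the two errors cancel if $F=E$, and does not analyze the dynamics for $F\ne E$. Our question is:

*For which pairs $(E,F)$ does learning converge whatever the inputs, and what can the inputs make the weights do for the other pairs?*

We know of no earlier treatment of this question. The answer depends on the commutator $[E,F]=EF-FE$. This vanishes if either matrix is the identity, if either is isotropic (all off-diagonal entries equal), or if $n=2$. The usual simplifying assumptions therefore all hide the effects described here.

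Embedding arbitrary dynamics in a parametrized model goes back to Poláčik [9]. It has been done for gene networks [10] and for learning in matrix games [11], where the interaction matrices are free parameters. Here the anatomy $(E,F)$ is given in advance, only a symmetric matrix may be chosen, and all the nonlinearity passes through the single scalar $w^TCw$.

### 1.3 Our current model

Fix a quality $q\in(1/2,1)$. An *error matrix* is a symmetric matrix with nonnegative entries, row sums one, and diagonal entries at least $q$. Its eigenvalues lie in $[\rho,1]$, where $\rho=2q-1$, and it fixes $\mathbf 1=(1,\dots,1)^T$. A *covariance* is a symmetric positive definite matrix. Absorbing the learning rate into time, we study
$$\dot w=ECw-(w^TCw)\,Fw. \tag{1}$$
Forward trajectories are bounded, since $w^T\dot w\le |w|^2\big(\|C\|-\rho\lambda_{\min}(C)|w|^2\big)$.

Write $G=E^{-1}F=S+K$, with $S$ symmetric and $K$ antisymmetric. Then
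$$K=-\tfrac12E^{-1}[E,F]E^{-1},\qquad K\mathbf 1=0,\qquad \|G\|\le1/\rho .$$
With $s=w^TCw$, the rule reads $\dot w=E(C-sG)w$.

Section 2 treats the commuting case and the existence of stable equilibria. Section 3 contains the main results, Theorems 3.3 and 3.5. Section 4 discusses their meaning. Three technical lemmas are proved in the appendices.

## 2 Linear analysis of the dynamics

We call an equilibrium *unstable* if its Jacobian has an eigenvalue with positive real part. The origin is always unstable. The initial states whose trajectories converge to unstable equilibria form a null set. This follows from the center-stable manifold theorem [12, Theorem III.7] and a countable covering argument.

### 2.1 Commuting case $EF=FE$

This is the easy half of the answer. The potential used below is a weighted form of the one introduced by Miao and Hua [13].

**Proposition 2.1.** *If $EF=FE$, then for every covariance all trajectories of (1) converge. Almost all of them converge to principal eigenvectors of $F^{-1}EC$.*

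**Proof.** Here $G$ is symmetric positive definite. Away from the origin,
$$\dot w=-sE\,\nabla\Phi,\qquad \Phi(w)=\tfrac12w^TGw-\tfrac12\log(w^TCw).$$
This is the gradient flow, in an analytic metric, of an analytic function with compact sublevel sets. Every trajectory converges by Łojasiewicz's theorem [14].

A nonzero equilibrium satisfies $Cw=sGw$. Suppose $s$ is smaller than the top eigenvalue $\lambda_1$ of $G^{-1}C=F^{-1}EC$, and take $v\neq0$ with $Cv=\lambda_1Gv$. Then $v^TCw=0$, so the Hessian of $\Phi$ takes the value $(1-\lambda_1/s)v^TGv<0$ on $v$. Such an equilibrium is unstable. $\Box$

### 2.2 Equilibria and the critical bias

In this subsection only, we assume that $S$ is positive definite. This is automatic for $q>3/4$, because $\|G-I\|\le(1-\rho)/\rho$. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $S^{-1}C$, which equals $EC$ when $F=I$. Define the *bias* and the *mismatch* by
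$$b=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2},\qquad k=\|S^{-1/2}KS^{-1/2}\|.$$

**Theorem 2.2.**

i. *If $b>k$, then (1) has a pair of opposite hyperbolic attracting equilibria.*

ii. *If $0\le b_0<k/\sqrt{1+k^2}$, there is a covariance of bias $b_0$ for which every equilibrium is unstable. Almost every trajectory then fails to converge.*

**Proof.** Set $u=S^{1/2}w$, $A=S^{-1/2}CS^{-1/2}$, $L=S^{-1/2}KS^{-1/2}$ and $\tilde E=S^{1/2}ES^{1/2}$. Then
$$\dot u=\tilde E\,[A-s(I+L)]\,u,\qquad s=u^TAu .$$
The nonzero equilibria are exactly the unit vectors with $Au=s(I+L)u$ for some real $s$. Put $p=(I+L)u$, so that $|p|\ge1$. The Jacobian at such an equilibrium is
$$-\tilde E\,\big[s(I+L)-A+2s\,pp^T\big]. \tag{2}$$

i. Let $s_0=(\lambda_1+\lambda_2)/2$. The matrix $s_0I-A$ has exactly one negative eigenvalue, and all its eigenvalues have modulus at least $bs_0>\|s_0L\|$. Hence $\det[s_0(I+tL)-A]<0$ for all $t\in[0,1]$. Since $\det(I+L)>0$, the polynomial $\det[s(I+L)-A]$ has a root $s>s_0$. This gives equilibria $\pm u$.

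The vector $\xi=A^{1/2}u/\sqrt s$ has unit length, and $A-spp^T=A^{1/2}(I-\xi\xi^T)A^{1/2}$. The top eigenvalue of this matrix is the maximum of $x^TAx$ over unit vectors $x\perp\xi$. By Ky Fan's inequality it is at most
$$\lambda_1+\lambda_2-\xi^TA\xi=2s_0-s|p|^2<s .$$
So the bracket in (2) has positive definite symmetric part, and $x^T\tilde E^{-1}x$ is a strict Lyapunov function for the linearization.

ii. There is a plane on which $L$ acts as $k$ times a quarter turn. Let $A$ be $\mathrm{diag}(1+b_0,1-b_0)$ on this plane and $\kappa I$ on its orthogonal complement, with $0<\kappa<1-b_0$. On the plane,
$$\det[A-s(I+L)]=(1+k^2)s^2-2s+1-b_0^2 ,$$
which has no real root. All nonzero equilibria therefore lie in the complement and have $s=\kappa$. As $\kappa\to0$, their Jacobians tend uniformly to $\tilde EA|_{\kappa=0}$, which has a positive eigenvalue. $\Box$

**Remark.** As $q\to1$ we have $k=\big(\frac12+O(1-q)\big)\|[E,F]\|=O((1-q)^2)$, uniformly in $n$. The two bounds thus agree asymptotically.

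## 3 Dynamics near an ellipsoid of equilibria

Fix an integer $r\ge1$. A closed invariant $C^{r+1}$ submanifold is *normally attracting* if there is a $t>0$ with the following property. At every point, the linearized time-$t$ flow has norm less than $\min(1,\sigma_{\min}^{r+1})$ on the normal quotient, where $\sigma_{\min}$ is its least singular value on the tangent space. Such a manifold attracts a neighborhood of itself.

Let $X$ be a smooth vector field on a closed manifold $M$. A vector field $Y$ *realizes $X$ to accuracy $\varepsilon$* if there are $\tau>0$ and a $C^{r+1}$ embedding $\psi$ of $M$ onto a normally attracting manifold of $Y$ such that
$$\|\tau^{-1}\psi^*Y-X\|_{C^r}<\varepsilon .$$

We use two classical results.

**Persistence** [15, Theorem 4.1]. *A normally attracting manifold survives any perturbation of the field that is $C^{r+1}$-small near it, and moves by a $C^{r+1}$-small amount.* Realizing $X$ to accuracy $\varepsilon$ is therefore an open condition.

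**Slow reduction** [16, Theorem 9.1]. *Let $\Sigma$ be a manifold of zeros of a smooth field $Y_0$, with all eigenvalues normal to $\Sigma$ in the open left half-plane. For small $\delta>0$, any compact piece of $\Sigma$ persists as a locally invariant manifold of $Y_0+\delta Y_1$, attracting at a rate bounded away from zero. The field on it, divided by $\delta$, converges with any prescribed number of derivatives to the reduced field. This is the projection of $Y_1$ onto $T\Sigma$ along the range of $DY_0$.*

If the reduced field realizes $X$ to accuracy $\varepsilon$, then so does $Y_0+\delta Y_1$ for small $\delta$. Indeed, persistence applies inside the slow manifold, where all rates are $O(\delta)$, and the additional normal rates are of order one.

### 3.1 Critical inputs

Let $V$ be an injective $n\times m$ matrix, $m\geq 2$, with range $\mathcal V$. Suppose a covariance satisfies $CV=GV$, and put $Q=V^TCV$. Then the ellipsoid
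$$\Sigma=\{Vy:\ y^TQy=1\}$$
consists of equilibria. The ellipse of [4] is the case $n=m=2$, $F=I$. At $w\in\Sigma$ the Jacobian is
$$J_w=EC-F-2Fw(Gw)^T,$$
and it vanishes on $T_w\Sigma$. We call the pair $(C,V)$ *critical* if:

(a) zero is an eigenvalue of $EC-F$ of algebraic multiplicity exactly $m$;

(b) for every $w\in\Sigma$, the matrix $J_w$ has $n-m+1$ eigenvalues with negative real part.

Both conditions are open among pairs with $CV=GV$. Since $C$ is symmetric, $CV=GV$ forces $V^TKV=0$. The next lemma gives a converse when $\mathcal V$ is nearly invariant under $F$ (see Appendix 1 for the proof).

**Lemma 3.1.** *Let $P$ be the orthogonal projection onto $\mathcal V^\perp$, and let $\eta=\rho^6/12$. Suppose that $V^TKV=0$ and that, for all $v\in\mathcal V$,*
$$|PFv|\le\eta|v|,\qquad v^TGv\ge\tfrac12\rho|v|^2 .$$
*Then $(C,V)$ is critical for some covariance $C$.*

### 3.2 Drift along the ellipsoid

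Let $(C,V)$ be critical. By (a), there is a unique $m\times n$ matrix $\Gamma$ with $\Gamma V=I$ and $\Gamma(EC-F)=0$. The columns of $W=E\Gamma^T$ form a basis of $\ker(C-G^T)$. Define
$$H=\Gamma FV=(W^TE^{-1}V)^{-1}W^TGV. \tag{3}$$
The last expression is the same for every basis $W$ of that kernel.

Any two of the equations $Cx=Gx$, $Cx=G^Tx$ and $Kx=0$ imply the third. Hence
$$\mathcal V\cap\operatorname{ran}W=\mathcal V\cap\ker K=\operatorname{ran}W\cap\ker K. \tag{4}$$

**Proposition 3.2.** *Let $(C,V)$ be critical, with $\dim(\mathcal V\cap\ker K)\le1$. Then $y^TQHy\ne0$ on the ellipsoid. For every real $m\times m$ matrix $B$, there is a symmetric $D$ such that the perturbation $C+\delta D$ has reduced field*
$$\dot y=By-\frac{y^TQBy}{y^TQHy}\,Hy,\qquad y^TQy=1. \tag{5}$$

**Proof.** At $w=Vy$ we have $\Gamma J_w=-2Hy(Gw)^T$. Applying $\Gamma$ to the splitting $\mathbb R^n=T_w\Sigma\oplus\operatorname{ran}J_w$ gives
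$$\mathbb R^m=\{z:y^TQz=0\}+\mathbb R\,Hy .$$
Therefore $y^TQHy\neq0$.

The perturbing field is $Y_1=EDw-(w^TDw)Fw$. Write it as $V\dot y+J_wx$, with $V\dot y\in T_w\Sigma$, and apply $\Gamma$. This yields $\dot y=W^TDVy-\sigma Hy$ for some scalar $\sigma$. The condition $y^TQ\dot y=0$ determines $\sigma$, and we obtain (5) with $B=W^TDV$.

It remains to show that $D\mapsto W^TDV$ is onto. Suppose $\operatorname{tr}(Z^TW^TDV)=0$ for all symmetric $D$. Then $VZ^TW^T$ is antisymmetric, so its range lies in $\mathcal V\cap\operatorname{ran}W$. By (4) its rank is at most one. An antisymmetric matrix has even rank, so $VZ^TW^T=0$ and $Z=0$. $\Box$

The commutator separates the left and right kernels of $C-G$. This is what allows a *symmetric* change in the inputs to act on the ellipsoid as an *arbitrary* matrix.

### 3.3 Cycles between segregated and unsegregated states

Following [4], we regard equal weights as unsegregated, and weights of zero sum as segregated.

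**Theorem 3.3.** *All trajectories of (1) converge for all covariances if and only if $EF=FE$. If $EF\ne FE$, there is a nonempty open set of covariances for which (1) has a hyperbolic attracting limit cycle. The cycle can be taken arbitrarily close to an ellipse through $\pm\mathbf 1/\sqrt n$ and two opposite segregated states.*

**Proof.** By Proposition 2.1 we may assume $K\ne0$. Since $K\mathbf 1=0$, there is a unit eigenvector $v\perp\mathbf 1$ of $F$ with $Kv\neq0$. Let $f$ be its eigenvalue, and take $V=[\mathbf 1/\sqrt n,\ v]$. Then $\mathcal V$ is invariant under $F$, and
$$V^TKV=0,\qquad V^TGV=\mathrm{diag}(1,\ f\,v^TE^{-1}v)\ge\rho I .$$
Lemma 3.1 gives a critical pair, and $\mathcal V\cap\ker K=\mathbb R\mathbf 1$.

In Proposition 3.2, take $B=Q^{-1}\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The reduced field is $\dot y=By$, which has no zeros on the ellipse. For small $\delta>0$ we obtain a nearby normally attracting circle without equilibria. This is a hyperbolic attracting cycle, and it persists under small changes of the covariance. $\Box$

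### 3.4 Arbitrary dynamics

With a commutator of larger rank we can use larger ellipsoids (see Appendix 2 for the proof).

**Lemma 3.4.** *If $\operatorname{rank}[E,F]\ge2m\lceil12/\rho^6\rceil$, there is a critical pair $(C,V)$ with $m$ columns such that $\mathcal V\cap\ker K=0$ and $H$ has $m$ distinct complex eigenvalues.*

**Theorem 3.5.** *Let $X$ be a smooth vector field on a closed manifold, and let $\varepsilon>0$. There is an integer $n_0=n_0(X,r,\varepsilon,q)$ with the following property. For every $n$ and every pair of error matrices with $\operatorname{rank}[E,F]\ge n_0$, the rule (1) realizes $X$ to accuracy $\varepsilon$ for a nonempty open set of covariances.*

Recall that $q$ is only a lower bound on the quality. The same $n_0$ serves for arbitrarily weak crosstalk.

The proof passes through bilinear systems with one linear feedback,
$$\dot\zeta=a+A\zeta+(\beta^T\zeta)N\zeta,\qquad\zeta\in\mathbb R^p. \tag{6}$$
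Chaos in such systems was investigated by Čelikovský and Vaněček [17]. We need a stronger fact, proved in Appendix 3.

**Lemma 3.6.** *For every $X$ and $\varepsilon$, some system (6) realizes $X$ to accuracy $\varepsilon$.*

**Proof of Theorem 3.5.** Fix a system (6) given by Lemma 3.6. Put $m=2p+1$ and $n_0=2m\lceil12/\rho^6\rceil$, and take the critical pair of Lemma 3.4.

Since $m$ is odd, $H$ has a real eigenvector. Choose $Q$-orthonormal coordinates whose first axis lies along it. Then $Q=I$ and
$$H=\begin{pmatrix}h&c^T\\0&H_1\end{pmatrix}.$$
Here $h\ne0$ by Proposition 3.2, and the $2p\times2p$ matrix $H_1$ has distinct eigenvalues.

*Step 1: replacing $N$ by the given matrix $H_1$.* The matrix $H_1$ has a real cyclic vector $\xi$. Let $R=[\xi,H_1^2\xi,\dots,H_1^{2p-2}\xi]$. Then $[R,\ H_1R]$ is invertible, so there is a $p\times2p$ matrix $\Lambda$ with
$$\Lambda R=I,\qquad\Lambda H_1R=-N .$$
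On $\mathbb R^{2p}$, consider
$$\dot x=-\delta_1^{-1}(I-R\Lambda)x+Ra+RA\Lambda x-(\beta^T\Lambda x)H_1x .$$
The fast part vanishes on the subspace $x=R\zeta$ and contracts $\ker\Lambda$. The reduced field is exactly (6). Fixing a small $\delta_1>0$, we obtain a system
$$\dot x=a_1+A_1x-(\beta_1^Tx)H_1x \tag{7}$$
that realizes $X$ to accuracy $\varepsilon$.

*Step 2: placing (7) on a small cap of the ellipsoid.* In (5), take
$$B=\begin{pmatrix}0&h\beta_1^T/\delta_2\\ \delta_2a_1&A_1\end{pmatrix},$$
and use the chart $y=(\theta,\delta_2x)$, where $\theta=\sqrt{1-\delta_2^2|x|^2}$. Then $\dot x=\theta a_1+A_1x-\sigma H_1x$, with
$$\sigma=\frac{\theta h\,\beta_1^Tx+\delta_2^2\,x^T(\theta a_1+A_1x)}{h\theta^2+\delta_2\theta\,c^Tx+\delta_2^2\,x^TH_1x}.$$
As $\delta_2\to0$, this field converges to (7) with all derivatives on compact sets. By persistence, (5) realizes $X$ to accuracy $\varepsilon$ for some fixed small $\delta_2>0$.

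*Step 3: choosing the inputs.* Take the symmetric matrix $D$ that Proposition 3.2 provides for this $B$. For small $\delta>0$, the matrix $C+\delta D$ is a covariance. By slow reduction, the corresponding rule (1) realizes $X$ to accuracy $\varepsilon$. By persistence, the same holds for all nearby covariances. $\Box$

### 3.5 Conclusions: mathematical behavior on a dendrite

Place $n$ synapses along a dendrite, with gaps $d_1,\dots,d_{n-1}$. Let the two updates leak to nearest neighbors with different length constants:
$$E_{i,i+1}=\epsilon_Ee^{-d_i/\ell_E},\qquad F_{i,i+1}=\epsilon_Fe^{-d_i/\ell_F},\qquad \ell_E\ne\ell_F .$$
Here $0<\epsilon_E,\epsilon_F\le(1-q)/2$. Both matrices are symmetric and tridiagonal, with row sums one.

**Corollary 3.7.** *Suppose $d_i\ne d_{i+1}$ for all $i$. If $n\ge3$, an open set of inputs produces a stable oscillation. If $n$ exceeds a bound depending only on $q$, an open set of inputs produces an attractor with a dense orbit, dense periodic orbits and positive topological entropy. Both statements hold however small $\epsilon_E$ and $\epsilon_F$ are.*

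**Proof.** The commutator vanishes above its second superdiagonal, and
$$[E,F]_{i,i+2}=E_{i,i+1}F_{i+1,i+2}-F_{i,i+1}E_{i+1,i+2}\neq0 .$$
Its rank is therefore at least $n-2$. Theorem 3.3 gives the first statement.

For the second, apply Theorem 3.5 to the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. This flow has the three stated properties and is $C^1$ structurally stable [18]. All three properties are preserved by orbit equivalence. $\Box$

## 4 Discussion

### 4.1 Cancellation of errors

Proposition 2.1 confirms globally the cancellation noted in [4]: when $F=E$, the neuron learns the principal component of $C$. Theorem 3.3 shows that no approximate version of this can hold for all inputs. On the dendrite of Section 3.5, either source of crosstalk alone is compatible with convergence for every $C$. Together they allow oscillation and chaos, even when $E$ and $F$ are arbitrarily close to each other.

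### 4.2 Size and rank of the mismatch

The norm of $[E,F]$ sets how much bias is needed to guarantee a stable equilibrium. This norm is of second order in the error rate, so stable equilibria can be lost only for nearly unbiased inputs. Those are the inputs that [4] associates with development.

Large rank guarantees that the dynamics can be arbitrarily complicated. Making each synapse uniformly more accurate reduces the norm of the commutator, but leaves its rank unchanged.

### 4.3 Scope of the results

Our theorems concern the averaged rule. The open sets of covariances in Theorems 3.3 and 3.5 may be small, and the motion we construct is slow. We make no claim that natural inputs lie in these sets, or about the effect of a finite learning rate. The attraction in these two theorems and in Theorem 2.2(i) is local. We have not estimated the least number of synapses needed for chaos.

## 5 Conclusion

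When both terms of the Oja rule are inspecific, convergence for all inputs is equivalent to commutation of the two error matrices. Any failure of commutation can turn an ellipse of equilibria into a stable cycle. A failure of large enough rank lets the input covariance impose any prescribed flow, to any prescribed accuracy. Dependence on pairwise statistics alone therefore does not protect Hebbian learning from catastrophic effects of crosstalk.

## Appendix 1. Attraction to the ellipsoid

**Proof of Lemma 3.1.** By hypothesis, $Q=V^TGV$ is symmetric positive definite. Put
$$C_\kappa=GVQ^{-1}V^TG^T+\kappa P .$$
Then $C_\kappa V=GV$, and $C_\kappa$ is positive definite for $\kappa>0$. The ellipsoid $\Sigma$ is compact and does not depend on $\kappa$. It is therefore enough to check (a) and (b) at $\kappa=0$.

The matrix $\Pi=VQ^{-1}V^TG^T$ is the projection onto $\mathcal V$ along $\mathcal Z=(G\mathcal V)^\perp$, and $EC_0-F=-F(I-\Pi)$. For $w\in\Sigma$ and $z\in\mathcal Z$, we thus have
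$$J_wz=-Fz,\qquad J_ww=-2Fw .$$

We complexify all subspaces and prove the following claim. If $z\in\mathcal Z$, $\alpha\in\mathbb C$ and $\operatorname{Re}\lambda\ge0$, then
$$(\lambda+F)z+\alpha(\lambda+2F)w\in\mathcal V\quad\Longrightarrow\quad|z|\le\rho^3|\alpha||w|. \tag{8}$$

Write $z=Pz+v$ with $v\in\mathcal V$. From $\langle Gv,z\rangle=0$ we get $\frac12\rho|v|^2\le\rho^{-1}|v||Pz|$, and so $|z|\le3\rho^{-2}|Pz|$. Next take the inner product of the vector in (8) with $Pz$. Its real part gives
$$\rho|Pz|\le\eta\,(|z|+2|\alpha||w|).$$
Together these yield $|z|\le\frac14\rho^3(|z|+2|\alpha||w|)$, which implies (8).

With $\lambda=\alpha=0$, the claim shows that $EC_0-F$ is invertible on $\mathbb C^n/\mathcal V$. This proves (a).

For (b), represent an eigenvector of $J_w$ on $\mathbb C^n/T_w\Sigma$ as $z+\alpha w$, and suppose its eigenvalue has $\operatorname{Re}\lambda\ge0$. Then the vector in (8) lies in $T_w\Sigma$. The functional $(Gw)^T$ annihilates $T_w\Sigma$ and $\mathcal Z$, and equals one on $w$. Hence
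$$(Gw)^TFz+\alpha\big(\lambda+2(Gw)^TFw\big)=0 .$$
Now $(Gw)^TFw=(Fw)^TE^{-1}(Fw)\ge\rho^2|w|^2$. Using (8), we find
$$2\rho^2|\alpha||w|^2\le\rho^{-1}|w||z|\le\rho^2|\alpha||w|^2 .$$
So $\alpha=0$, and then $z=0$, a contradiction. $\Box$

## Appendix 2. Ellipsoids in higher dimensions

**Proof of Lemma 3.4.** Let $\mathcal I$ be the set of $n\times m$ matrices $V$ with $V^TKV=0$ and $KV$ injective.

*Step 1: a critical pair.* Split $[0,1]$ into $\lceil1/\eta\rceil$ intervals of length at most $\eta$. The corresponding spectral subspaces of $F$ span $\mathbb R^n$, so $K$ has rank at least $2m$ on one of them. Inside it, choose a $2m$-dimensional subspace on which $K$ is injective.

An alternating form on a $2m$-dimensional space vanishes on some $m$-dimensional subspace. This gives $V\in\mathcal I$ and an eigenvalue $f\ge\rho$ of $F$ such that $|(F-f)v|\le\eta|v|$ on $\mathcal V$. For $v\in\mathcal V$ it follows that
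$$|PFv|\le\eta|v|,\qquad v^TGv\ge f\,v^TE^{-1}v-\eta\rho^{-1}|v|^2\ge\tfrac12\rho|v|^2 .$$
Lemma 3.1 gives a critical pair $(C,V)$.

Let $W$ be a basis of $\ker(C-G^T)$. The matrix $W^TG^TW=W^TCW$ is symmetric, so $W^TKW=0$. By (4), $W\in\mathcal I$ and $[V,W]$ is injective.

*Step 2: distinct eigenvalues are dense.* The form $K$ is symplectic on $\operatorname{ran}K=(\ker K)^\perp$. The set $\mathcal I$ is the product of $(\ker K)^m$ with the set of isotropic $m$-frames in this symplectic space. By Witt's theorem, those frames form one orbit of the connected symplectic group. So $\mathcal I$ is a connected real analytic manifold.

On $\mathcal I\times\mathcal I$, consider the polynomial function
$$\Delta(V',W')=\det(W'^TE^{-1}V')\cdot\operatorname{disc}_\lambda\det\big(W'^TGV'-\lambda W'^TE^{-1}V'\big).$$
If $\Delta$ is nonzero at one point, it is nonzero on a dense set. We construct such a point one pair of columns $v_j,w_j$ at a time.

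At stage $j$, let $\mathcal Z_j$ consist of the vectors of $\operatorname{ran}K$ orthogonal to $E^{-1}z$, $Gz$ and $G^Tz$ for all previously chosen columns $z$. Its codimension in $\operatorname{ran}K$ is at most $6(m-1)<\frac12\operatorname{rank}K$. Hence the form $K$ does not vanish on $\mathcal Z_j$.

Define an operator $T$ on $\mathcal Z_j$ by $w^TGv=w^TE^{-1}Tv$ for $v,w\in\mathcal Z_j$. It is not scalar, because the form $G$ is not symmetric there. Choose $v_j\in\mathcal Z_j$ with $v_j$ and $Tv_j$ independent. Then choose $w_j\in\mathcal Z_j$ with
$$w_j^TE^{-1}v_j=1,\qquad w_j^TGv_j=j .$$
The resulting matrices lie in $\mathcal I$. They satisfy $W'^TE^{-1}V'=I$ and $W'^TGV'=\mathrm{diag}(1,\dots,m)$, so $\Delta\ne0$.

*Step 3: adjusting the covariance.* By Step 2, we can choose $(V',W')\in\mathcal I\times\mathcal I$ close to the pair $(V,W)$ of Step 1, with $\Delta\ne0$. Put
$$U=[V',W'],\qquad U^+=(U^TU)^{-1}U^T,\qquad R=[GV',\ G^TW']-CU .$$
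The matrix $R$ is small. The matrix $U^TR$ is symmetric, because $V'^TKV'=W'^TKW'=0$. Therefore
$$C'=C+RU^++(RU^+)^T-(U^+)^T(U^TR)U^+$$
is a covariance close to $C$, with $C'V'=GV'$ and $C'W'=G^TW'$.

The pair $(C',V')$ is critical by openness, and $KV'$ is injective. By (3) and $\Delta\neq0$, its matrix $H$ has distinct eigenvalues. $\Box$

## Appendix 3. Bilinear systems with one feedback

We combine three classical devices: Takens' derivative embedding [19], stabilization by a weighted Gramian [20], and Carleman bilinearization [21]. The idea of simulating a higher order equation with one feedback loop appears in [22]. We give the details because we need an attracting invariant manifold.

**Proof of Lemma 3.6.** Let $d=\dim M$ and $\nu=2d+1$. After an arbitrarily small perturbation, we may assume that $X$ has finitely many zeros, and that $DX$ has distinct eigenvalues at each of them.

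*Step 1: a scalar equation.* We find a smooth function $h$ for which
$$\psi_h=(h,Xh,\dots,X^{\nu-1}h)$$
embeds $M$ in $\mathbb R^\nu$. Let $\mathcal H$ be a finite-dimensional space of smooth functions whose $\nu$-jets can be prescribed at any two distinct points. Polynomials of high enough degree in a Euclidean embedding of $M$ will do.

Suppose $X(x)\ne0$. In flow-box coordinates one sees that the linear maps
$$h\mapsto\psi_h(x)-\psi_h(x')\quad(x'\ne x),\qquad h\mapsto D\psi_h(x)v\quad(v\ne0)$$
send $\mathcal H$ onto $\mathbb R^\nu$. Their zero sets, in the variables $(h,x,x')$ and $(h,x,v)$, are manifolds of dimension $\dim\mathcal H+2d-\nu<\dim\mathcal H$. These project to null subsets of $\mathcal H$.

Almost every $h$ also separates the zeros of $X$. At a zero, $D\psi_h$ has rows $dh\,(DX)^j$. It is injective for almost every $h$, because $DX$ has distinct eigenvalues.

Thus $\psi=\psi_h$ is an embedding for almost every $h$. Let $g$ be a smooth extension of $(X^\nu h)\circ\psi^{-1}$ to $\mathbb R^\nu$. The system
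$$\dot\xi_j=\xi_{j+1}\quad(j<\nu),\qquad\dot\xi_\nu=g(\xi) \tag{9}$$
leaves $\psi(M)$ invariant and carries $X$ on it.

*Step 2: making the manifold attracting.* Let $\varphi_t$ be the flow on $\psi(M)$, and let $\Psi_t$ be the linearized flow on the normal quotient bundle. Let $c(\xi)$ be the normal class of the last basis vector $e_\nu$. Along the orbit of $\xi$, write $c_t=\Psi_t^{-1}c(\varphi_t\xi)$. For $\mu>0$, define the smooth tensor
$$\Omega(\xi)=\int_0^1e^{-2\mu t}\,c_tc_t^T\,dt .$$

This tensor is positive definite. Indeed, a null covector would give a solution $\pi(t)$ of the adjoint variational equation of (9) with $\pi_\nu\equiv0$ on $[0,1]$. That equation then reads $\dot\pi_j=-\pi_{j-1}$ for $j\ge2$, which forces $\pi=0$.

Using a tubular neighborhood, add to $g$ a smooth function that vanishes on $\psi(M)$ and has normal derivative $-c^T\Omega^{-1}$. The flow on $\psi(M)$ is unchanged.

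Trivialize the normal bundle along an orbit by the old $\Psi_t$. The new normal variational equation is $\dot z=-c_tc_t^T\Omega_t^{-1}z$, where
$$\Omega_t=\int_t^{t+1}e^{-2\mu(t'-t)}c_{t'}c_{t'}^T\,dt',\qquad \dot\Omega_t\ge2\mu\Omega_t-c_tc_t^T .$$
It follows that
$$\frac d{dt}\,z^T\Omega_t^{-1}z\le-2\mu\,z^T\Omega_t^{-1}z-(c_t^T\Omega_t^{-1}z)^2 .$$
Normal vectors therefore contract at rate at least $\mu$ in the metric $\Omega^{-1}$. The tangential flow does not depend on $\mu$, so $\psi(M)$ is normally attracting for large $\mu$.

Now approximate $g$ by a polynomial, in the $C^{r+1}$ norm near $\psi(M)$. By persistence, a system (9) with polynomial $g$ realizes $X$ to accuracy $\varepsilon$.

*Step 3: the bilinear lift.* For $\lambda>0$, let $A_\lambda$ be the companion matrix whose only eigenvalue is $-\lambda$. Then (9) reads
$$\dot\xi=A_\lambda\xi+e_\nu u(\xi),$$
where $u$ is a polynomial of degree at most $l=\max(2,\deg g)$. Let $\chi(\xi)\in\mathbb R^p$ list the monomials of degrees $1,\dots,l$, and write $u=u_0+\beta^T\chi$. For every scalar $U$,
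$$D\chi(\xi)\,(A_\lambda\xi+e_\nu U)=\mathcal A\chi(\xi)+U\big(e+N\chi(\xi)\big).$$
Here $e$ is the vector $e_\nu$ placed in the degree-one block. The matrix $\mathcal A$ is block diagonal by degree, and its block of degree $j$ has the single eigenvalue $-j\lambda$. The matrix $N$ is strictly block triangular, because $\partial/\partial\xi_\nu$ lowers degrees.

Consider the system
$$\dot\zeta=\mathcal A\zeta+U(e+N\zeta),\qquad U=u_0+\beta^T\zeta ,$$
which has the form (6). Let $\xi$ be the degree-one part of $\zeta$, so that $\dot\xi=A_\lambda\xi+e_\nu U$. The defect $z=\zeta-\chi(\xi)$ satisfies exactly
$$\dot z=(\mathcal A+UN)z .$$
Hence the graph $\zeta=\chi(\xi)$ is invariant and carries the flow of (9), whatever the value of $\lambda$.

On the lift of the compact manifold from Step 2, $U$ is bounded. By triangularity, the linearized defect there is bounded by a constant multiple of $e^{-\lambda t}$. For large $\lambda$ the lifted manifold is therefore normally attracting in $\mathbb R^p$, and the system realizes $X$ to accuracy $\varepsilon$. $\Box$
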